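\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hz}{\widehat z}
\newcommand{\cA}{\mathcal A}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tail}{\operatorname{tail}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}

\title{What Fine-Tuning Can Repair: A Computational Theory of Pretraining for Knowledge Graph Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge graph models often start from entity coordinates pretrained on side information. If the coordinates are frozen, the known risk bound pays their squared error in full. If computation is unlimited, enough labels remove this cost. We determine what a polynomial-time learner pays, and find that it depends on the kind of error as well as on its size. For $\beta$-smooth scoring functions, an error of size $\eps$ costs $\eps^{2\min(\beta,2)}$ if it is arbitrary, $\eps^{2\min(\beta,4)}$ if it is centered and independent across entities, and $\eps^{2\beta}$ if it is i.i.d. One algorithm attains all three bounds without knowing $\beta$ or the error law, up to a remainder that vanishes once the $n$ labels outgrow the $N$ entities and $K$ relations. Under the noisy XOR conjecture, no polynomial-time algorithm improves any of the three exponents while $n$ is polynomially smaller than $N\sqrt K$. For linear multi-view pretraining with $M$ features and homogeneous noise, the pretraining term thus falls from $M^{-1}$ to $M^{-\beta}$, and this exponent is optimal. For uniformly bounded errors we also find the full finite-sample rate on sparse graphs, for every $K$, with a low-degree lower bound that matches up to logarithms.
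\end{abstract}

\section{Introduction}
A knowledge graph (KG) records which relations hold between which entities. Few of its triples are labeled, so predictors commonly rely on entity coordinates learned from text and other side information. \citet{zrl} recently analyzed such a pipeline from end to end. They compute $d$-dimensional coordinates by multi-view kernel PCA (KPCA), freeze them, and fit one network per relation. For $\beta$-smooth scores their risk bound is, up to logarithms and optimization error,
\begin{equation}\label{eq:frozen}
(K/n)^{\beta/(\beta+d)}+\mathcal E_{\rm pt},
\end{equation}
where $\mathcal E_{\rm pt}$, a squared bias plus a variance, bounds the mean squared error of the coordinates. Their aim is to quantify the benefit of pretraining, and they leave fine-tuning open.

An upper bound alone does not establish a benefit. Indeed, exact least squares over trainable coordinates attains $(K/n)^{\beta/(\beta+d)}+N/n$, up to logarithms, with no side information at all. This follows from \citet[Theorem~5]{liu} and \citet{yar}. Once $n\gg N+K$, pretraining is therefore unnecessary for consistency. That estimator requires a global nonconvex search, however. The relevant question is how much of the pretraining error an \emph{efficient} learner can remove.

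We answer this question for uniformly sampled triples. Table~\ref{tab} gives the answer in the window $N+K\ll n\ll N\sqrt K$. A frozen model is charged alike for bias and variance, whereas an efficient learner pays very different prices for them. Without pretraining ($\eps=1$, arbitrary error), an efficient learner is not even consistent in this window.

\begin{table}[ht]
\centering
\caption{Cost of a pretraining error of size $\eps$, apart from terms that vanish with $(N+K)/n$ and $1/N$. The middle column is the subject of this paper. It is tight up to logarithms under Conjecture~\ref{conj}.}\label{tab}
\begin{tabular}{lccc}
\toprule
Error across entities & Frozen bound & Polynomial time & Unlimited time\\
\midrule
Arbitrary & $\eps^2$ & $\eps^{2\min(\beta,2)}$ & $0$\\
Independent and centered & $\eps^2$ & $\eps^{2\min(\beta,4)}$ & $0$\\
I.i.d. & $\eps^2$ & $\eps^{2\beta}$ & $0$\\
\bottomrule
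\end{tabular}
\end{table}

The mechanism is as follows. If a component of the score correlates with the pretrained coordinates of the head or of the tail, a matrix computation finds it. The hard components are those hidden on \emph{both} sides. Smoothness limits their size, and the limit depends on how the errors are distributed.

We make three contributions.
(i) We give a polynomial-time fine-tuning algorithm that attains the middle column of Table~\ref{tab}, and apply it to multi-view KPCA (Theorem~\ref{thm:upper}, Corollary~\ref{cor}).
(ii) We show by reduction from noisy XOR that each exponent is optimal (Theorem~\ref{thm:xor}).
(iii) For uniformly bounded errors, we determine how this cost decays beyond the window, for all $n\le N^{3/2}\sqrt K$ (Theorem~\ref{thm:rate}).

\section{Related Work}
\textbf{Theory of pretraining and KG learning.}
\citet{ge} bound the downstream risk after unsupervised pretraining in general latent-variable models. \citet{liu} prove oracle inequalities for neural KG models. Our model comes from \citet{zrl}, which is the closest work. These results concern likelihood or empirical risk optimizers and do not address running time.

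\textbf{Completion with side information.}
Inexact side information has been studied for low-rank matrices \citep{chiang,yangma} and low-rank tensors \citep{ling}. \citet{yuxi} show that nearly linear sample sizes suffice for tensor completion, given vectors that are not orthogonal to any latent factor. We use their idea of contracting one mode against the side information. We assume neither low rank nor non-orthogonality. Our main task is to bound the part of the score for which non-orthogonality fails.

\textbf{Computational limits.}
\citet{bm} connected tensor completion to random XOR; see \citet{bh} for recent reductions. Our reduction uses this connection, and its new part is the way signs are hidden in the pretraining error. For smooth graphons without side information, \citet{glz} give the minimax rate, \citet{xu} a spectral rate, and \citet{lg} low-degree evidence for a gap. \citet{lzz} identify the $\sqrt K$ gap in multilayer block models. Our low-degree bound uses the cumulant inequality of \citet{sw}.

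\textbf{Other techniques.}
The alternating update is a relative of higher-order orthogonal iteration \citep{hooi}, analyzed by an energy increment as in \citet{fk}. We also use iterated bias correction \citep{jh} and a split-sample form of the debiased Gram matrix of \citet{ms}. Hiding an oscillation under Gaussian noise is familiar from errors-in-variables regression \citep{ft}.

\section{The Fine-Tuning Framework}
Constants, including those implied by $\lesssim$, depend only on $d$ and $\beta$ unless stated otherwise. We write $\wedge,\vee$ for minimum and maximum. We assume $N\ge2$ and $n\ge N+K$, and put $\ell=\log n$. Running times count arithmetic operations and eigendecompositions.

\subsection{Labeled triples and pretrained coordinates}
\begin{assumption}[Smooth latent KG]\label{as:kg}
There are unknown points $z_1,\dots,z_N\in[0,1]^d$ and unknown functions $g_1,\dots,g_K$ with $\|g_r\|_{W^{\beta,\infty}([0,1]^{2d})}\le1$, where $\beta\ge1$ is an integer. The score is $f^\star(h,r,t)=g_r(z_h,z_t)$. We observe $n$ i.i.d.\ pairs $(X_i,Y_i)$, where $X_i=(h_i,r_i,t_i)$ is uniform on $[N]\times[K]\times[N]$, $|Y_i|\le1$, and $\E[Y_i\mid X_i]=f^\star(X_i)$.
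\end{assumption}

The risk of $\widehat f$ is $\E\|\widehat f-f^\star\|^2$, where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the uniform law on triples.

\begin{assumption}[Three kinds of pretraining error]\label{as:pre}
We also observe coordinates $\hz_j=z_j+\eta_j+\zeta_j+\xi_j$, independent of the labeled sample. For some $b,v,\eps\in[0,1]$:
\begin{enumerate}
\item the $\xi_j$ are i.i.d., with $\E\|\xi_j\|_2^2\le\eps^2$;
\item the $\zeta_j$ are centered, independent of each other and of $(\xi_j)$, with $\E\|\zeta_j\|_2^2\le v^2$;
\item the $\eta_j$ may depend arbitrarily on the other errors, and $\widehat b^{\,2}:=N^{-1}\sum_j\|\eta_j\|_2^2$ satisfies $\E\widehat b^{\,4}\le b^4$.
\end{enumerate}
\end{assumption}
The term $\eta_j$ covers kernel bias and misalignment between the views and the KG. The term $\zeta_j$ covers noise whose level varies from entity to entity.

\subsection{Fine-tuning via alternating projections}
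We add a reversed copy of every relation and reverse each sample with probability $1/2$. This doubles $K$, preserves Assumption~\ref{as:kg}, and affects only constants. In all upper bounds we may therefore assume that the family $F=(F_r)_{r\in[K]}$ of matrices $F_r(h,t)=f^\star(h,r,t)$ is closed under transposition.

Matrices act on such arrays slice by slice. For $a\subset[N]$, let $A_{[a]}\in\R^{|a|\times NK}$ consist of the rows in $a$ of $[A_1,\dots,A_K]$. A batch of $n'$ samples gives the unbiased estimate
\[
\widetilde F_r=\omega\sum_{i:\,r_i=r}Y_i\,e_{h_i}e_{t_i}^\top,\qquad \omega=N^2K/n'.
\]

We represent the current entity features by an orthogonal projection $\Pi$ on $\R^N$. Given a partition $\cA$ of $[N]$ and an integer $k$, the operation $\mathrm{Update}(\Pi,\cA,k)$ uses a fresh batch as follows. Let $\Lambda$ be diagonal with $\Lambda_{tt}=\mathbf 1\{\Pi_{tt}\le n'\rk(\Pi)/N^2\}$. For each $a\in\cA$, take the top $2k$ left singular vectors of $(\widetilde F\Lambda\Pi)_{[a]}$, or all of $\R^a$ if $|a|\le 2k$. Extend these vectors by zero and return the projection onto their joint span. Set
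\[
\chi=\frac{(N+K)\ell^2}{n}+\frac1N .
\]

\begin{algorithm}[ht]
\caption{Alternating fine-tuning}\label{alg}
\begin{algorithmic}[1]
\STATE If $\chi>1$, return $0$. Otherwise set $J=\lfloor\chi^{-1/(4d+2)}\rfloor$ and form $J+1$ batches of size $\lfloor n/(J+1)\rfloor$.
\STATE Cut $[-J,J]^d$ into cubes of side $1/J$, and treat its complement as one outer cell. Let $\Pi_0$ average over entities whose $\hz_j$ lie in the same cell.
\FOR{$i=0,\dots,J-1$}
\STATE $U_i\leftarrow\mathrm{Update}(\Pi_i,\{[N]\},J^d)$.
\STATE Let $\Pi_{i+1}$ project onto the sum of the ranges of $\Pi_i$ and $U_i$.
\ENDFOR
\STATE Return $\Pi_J\widetilde F\Pi_J$, computed from the last batch and clipped to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
We first identify the error that fine-tuning leaves behind, and then its dependence on the sample size. All proofs are in Appendix~\ref{app}.

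\subsection{The cost of pretraining error in polynomial time}
\begin{theorem}[Efficient fine-tuning]\label{thm:upper}
Under Assumptions~\ref{as:kg} and~\ref{as:pre}, Algorithm~\ref{alg} runs in polynomial time and satisfies
\[
\E\|\widehat f-f^\star\|^2\lesssim
\underbrace{b^{2(\beta\wedge2)}}_{\text{arbitrary error}}
+\underbrace{v^{2(\beta\wedge4)}}_{\text{centered error}}
+\underbrace{\eps^{2\beta}}_{\text{i.i.d.\ error}}
+\underbrace{\chi^{1/(8d+4)}}_{\text{sampling error}}.
\]
\end{theorem}
The algorithm uses none of $\beta,b,v,\eps$. The positions $z_j$ are arbitrary, and no eigengap is assumed for the scores.

\textbf{The hardness assumption.}
We use the standard conjecture on noisy XOR, also called sparse learning parity with noise \citep{feige,alek,bh}. The partite form below follows from the usual form by discarding all but a constant fraction of the equations.

\begin{conjecture}[Noisy XOR]\label{conj}
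Fix $k\ge3$ and $c>0$. Draw a uniform secret $x\in\{\pm1\}^{k\times L}$ and $\lfloor L^{k/2-c}\rfloor$ independent uniform tuples $(i_1,\dots,i_k)\in[L]^k$. Label each tuple independently by a sign with mean $\frac12\prod_l x_{l,i_l}$. Every nonuniform randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing these labels from independent fair signs.
\end{conjecture}

\begin{theorem}[Optimality of the three exponents]\label{thm:xor}
Assume Conjecture~\ref{conj}. Fix positive integers $k_1,k_2$ and $c>0$. Let $N=2L^{k_1}$, $K=L^{k_2}$ and $n\le N^{1-c}\sqrt K$, and let $b,v,\eps\in[0,1]$ depend arbitrarily on $L$. For every polynomial-time estimator and all large $L$, some instance of Assumptions~\ref{as:kg} and~\ref{as:pre}, with labels in $\{\pm1\}$ and Gaussian or zero $\xi_j$, has
\[
\E\|\widehat f-f^\star\|^2\gtrsim b^{2(\beta\wedge2)}+v^{2(\beta\wedge4)}+(\eps/\log N)^{2\beta}.
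\]
\end{theorem}
The window $N+K\ll n\ll N\sqrt K$ is nonempty whenever $K\asymp N^\kappa$ with $0<\kappa<2$. Inside it, $\chi$ is polynomially small. The two theorems then agree up to logarithms whenever the pretraining terms dominate the sampling error.

\textbf{Multi-view KPCA.}
\citet[Theorem~1 and the coordinate-alignment lemma]{zrl} prove the following under their pretraining and alignment assumptions. With probability at least $1-\delta$, the rescaled KPCA coordinates $\sqrt N\widehat Z$ are, after a well-conditioned linear map, within mean squared distance $O(\mathcal E_{\rm pt})$ of the latent positions. Here $\mathcal E_{\rm pt}=\mathcal E_{\rm pt}(w,\delta)$ depends on the view weights $w$.

Their basic example has \emph{linear Gaussian views} $u_{s,j}\sim N(T_sz_j,\sigma_{s,j}^2I_{m_s}/m_s)$, independent over $s$ and $j$. For these we take $M=\sum_sm_s$ and $w_s=m_s/M$. We assume that the $\sigma_{s,j}$ are bounded, and that $\sum_sw_sT_s^\top T_s$ and $N^{-1}\sum_jz_jz_j^\top$ have eigenvalues bounded away from $0$ and $\infty$. Constants in the next result may depend on these bounds and on the constants of \citet{zrl}.

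\begin{corollary}[End-to-end bound]\label{cor}
Suppose Assumption~\ref{as:kg} holds, and omit the additive term $\chi^{1/(8d+4)}$.
\begin{enumerate}
\item[(i)] For all kernels covered by \citet{zrl}, Algorithm~\ref{alg} applied to $\sqrt N\widehat Z$ has conditional risk $O(\mathcal E_{\rm pt}^{\beta\wedge2})$ on the event above.
\item[(ii)] For linear Gaussian views, Algorithm~\ref{alg} applied to the top $d$ principal component scores has risk $O(M^{-(\beta\wedge4)})$. If $\sigma_{s,j}$ does not depend on $j$, the risk is $O(M^{-\beta})$.
\end{enumerate}
In the setting of Theorem~\ref{thm:xor}, the bound $M^{-\beta}$ is optimal in polynomial time up to a factor $O(\log^{2\beta}N)$, even for estimators that see the raw views.
\end{corollary}

\subsection{The finite-sample rate}
\textbf{Assumptions.}
We now replace Assumption~\ref{as:pre} by the uniform bound $\max_j\|\hz_j-z_j\|_\infty\le b$, for deterministic $\hz_j$ and a known $b\in(0,1]$. For labels in $\{\pm1\}$, an estimator has \emph{degree $D$} if each prediction is a polynomial of degree at most $D$ in $Y_1,\dots,Y_n$. Its coefficients may depend arbitrarily on the triples and the pretrained coordinates. Polylogarithmic degree is a standard proxy for polynomial time \citep{sw}.

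\textbf{The computational term.}
Let $\tau=N\sqrt K/n$ and define
\begin{equation}\label{eq:gamma}
\mathsf A(\rho)=\rho^{2\beta}\Big(1\wedge\frac b\rho\Big)^4,\qquad
\mathsf T(\rho)=\tau\,\frac{(\rho\vee b)^{d/2}}{\rho^{d}},\qquad
\Gamma=\sup_{0<\rho\le1}\mathsf A(\rho)\wedge\mathsf T(\rho).
\end{equation}
Here $\mathsf A(\rho)$ is the energy that can be hidden on both sides at spatial scale $\rho$, and $\mathsf T(\rho)$ is the energy at which it becomes efficiently learnable. For $\beta=1$ we have $\Gamma=b^2\wedge(\tau b^{d/2})^{2/(2+d)}$. For $\beta\ge2$, $\mathsf A$ is nondecreasing and $\mathsf T$ is decreasing, which gives
\[
\Gamma=\begin{cases}
b^4,&\tau\ge b^4,\\
\tau\,(b^4/\tau)^{d/(4\beta-8+d)},&b^{2\beta+d/2}\le\tau\le b^4,\\
(\tau b^{d/2})^{2\beta/(2\beta+d)},&\tau\le b^{2\beta+d/2}.
\end{cases}
\]

\begin{theorem}[Rate for uniformly accurate coordinates]\label{thm:rate}
Suppose Assumption~\ref{as:kg} holds, $\max_j\|\hz_j-z_j\|_\infty\le b$, and $N+K\le n\le N^{3/2}\sqrt K$. Put
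\[
\mathcal R=\underbrace{(K/n)^{\beta/(\beta+d)}}_{\text{relations}}+\underbrace{b^2\wedge(N/n)}_{\text{entities}}+\underbrace{\Gamma}_{\text{computation}}.
\]
\begin{enumerate}
\item[(i)] A polynomial-time estimator, given $\beta$ and $b$, has risk $O(\mathcal R\log^2n)$.
\item[(ii)] Every degree-$D$ estimator has worst-case risk $\gtrsim\mathcal R/(D+1)^{16}$. The first two terms of $\mathcal R$ are, up to a constant, a lower bound for all estimators.
\end{enumerate}
\end{theorem}

\textbf{Interpretation.}
For $\beta\ge2$ we always have $\Gamma\le b^4$. Accuracy $b\le(N/n)^{1/4}$ therefore makes the minimax rate attainable in polynomial time, up to logarithms. For $\beta=1$, suppose that $b^2$ dominates \eqref{eq:frozen}. Unrestricted fine-tuning improves on freezing once $n\gg Nb^{-2}$. Within the range of the theorem, low-degree fine-tuning needs $n\gg N\sqrt K\,b^{-2-d/2}$. The gap between these sample sizes is exponential in $d$, even for one relation.

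\section{Discussion}
\textbf{View weighting.}
The frozen bound suggests weighting views to minimize squared bias plus variance. Before fine-tuning, the corresponding criterion for $\beta\ge2$ is $b^4+v^{2(\beta\wedge4)}+\eps^{2\beta}$. A systematic error of size $b$ costs as much as i.i.d.\ noise of size $b^{2/\beta}$. For $\beta>2$, a noisy unbiased view can thus have a better guarantee than a more accurate biased one.

\textbf{Limitations and future directions.}
Theorem~\ref{thm:xor} is conditional, and the term $\Gamma$ in Theorem~\ref{thm:rate}(ii) is proved only for low-degree estimators. We assume bounded labels and uniform triples, whereas \citet{zrl} allow sub-Gaussian noise and require only uniform marginals. Our estimators are spectral, and we do not analyze gradient descent. The sampling term in Theorem~\ref{thm:upper} is not sharp. The analogue of Theorem~\ref{thm:rate} for the two kinds of random error remains open.

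\appendix
\section{Proofs}\label{app}
We extend each $g_r$ to $\R^{2d}$ with $W^{\beta,\infty}$ norm $O(1)$ \citep[Chapter~VI]{stein}. Taylor and finite-difference bounds that use derivatives of order $\beta$ hold by mollification. For a matrix $M$, let $\tail_k(M)$ be its squared Frobenius distance to the matrices of rank at most $k$.

\subsection{Spectral estimates}
In this subsection, projections and partitions are fixed before the batch is drawn. Closure under transposition gives $\|F-\Pi F\Pi\|^2\le2\|(I-\Pi)F\|^2$. Also $\E[\Pi_{hh}\Pi_{tt}]=\rk(\Pi)^2/N^2$ for a uniform triple. The bias--variance decomposition therefore yields
\begin{equation}\label{eq:final}
\E\|\Pi\widetilde F\Pi-F\|^2\le2\|(I-\Pi)F\|^2+K\rk(\Pi)^2/n'.
\end{equation}

Let $E^\circ=(\widetilde F-F)_{[a]}$. Let $V$ be a fixed matrix with $NK$ rows, at most $NK$ columns, and largest row norm $\|V\|_{2,\infty}$. Then $E^\circ V$ is a sum of $n'$ independent centered matrices of norm at most $2\omega\|V\|_{2,\infty}$. Its two variance parameters are at most $\omega\|V\|_F^2$ and $\omega|a|\|V\|_\op^2$. Integrating the matrix Bernstein inequality \citep[Theorem~1.6]{tropp} gives
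\begin{equation}\label{eq:bern}
\E\|E^\circ V\|_\op^2\lesssim\ell^2\big(\omega\|V\|_F^2+\omega|a|\,\|V\|_\op^2+\omega^2\|V\|_{2,\infty}^2\big).
\end{equation}
By a union bound before integrating, the expected maximum over $NK$ choices of $V$ is bounded by the largest of the right-hand sides, up to a constant.

\begin{lemma}[Gap-free subspace bound]\label{lem:eig}
Let $t\ge0$ and $\frac12MM^\top-tI\preceq H\preceq2MM^\top+tI$. If $U$ projects onto the top $2k$ eigenvectors of $H$, then $\|(I-U)M\|_F^2\le5\tail_k(M)+4kt$.
\end{lemma}
\begin{proof}
Let $s$ be the $(2k+1)$th singular value of $M$, so that $ks^2\le\tail_k(M)$. A unit vector $x$ with $Ux=0$ satisfies $\frac12\|M^\top x\|_2^2-t\le\lambda_{2k+1}(H)\le2s^2+t$. Hence the top $k$ squared singular values of $(I-U)M$ are each at most $4s^2+4t$. The others sum to at most $\tail_k(M)$.
\end{proof}

\begin{lemma}[One update]\label{lem:update}
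Let $U=\mathrm{Update}(\Pi,\cA,k)$. If each $F_{[a]}$, $a\in\cA$, is entrywise within $\alpha$ of a matrix of rank at most $k$, then
\[
\E\|(I-U)F\Pi\|^2\lesssim\alpha^2+k\ell^2\,\frac{N+K|\cA|\rk(\Pi)}{n'}.
\]
\end{lemma}
\begin{proof}
Since $\sum_t\Pi_{tt}=\rk(\Pi)$, at most $N^2/n'$ diagonal entries of $\Lambda$ vanish. Thus $\|F-F\Lambda\|^2\le N/n'$. Put $V=I_K\otimes\Lambda\Pi$, $M=F_{[a]}V$ and $E=E^\circ V$. By \eqref{eq:bern} and the definition of $\Lambda$,
\[
\E\|E\|_\op^2\lesssim\ell^2\omega\big(|a|+K\rk(\Pi)\big).
\]
Apply Lemma~\ref{lem:eig} to $H=(M+E)(M+E)^\top$ with $t=2\|E\|_\op^2$, and use $\tail_k(M)\le\alpha^2|a|NK$. Summing over $a$ and dividing by $N^2K$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} (efficient fine-tuning)}
The main step shows that if an update has little left to learn from $\Pi$, then all that $\Pi$ misses is small.

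\begin{lemma}[A stalled subspace is accurate]\label{lem:stall}
There is a random variable $Z\ge0$, determined by the pretraining errors, with $\E Z\lesssim J^{-1}+(J^{3d}/N)^{1/2}$, such that the following holds. For every orthogonal projection $\Pi$ whose range contains that of $\Pi_0$,
\[
\|(I-\Pi)F\|^2\lesssim\widehat b^{\,2(\beta\wedge2)}+v^{2(\beta\wedge4)}+\eps^{2\beta}+\|(I-\Pi)F\Pi\|+Z.
\]
\end{lemma}
\begin{proof}
Put $Q=I-\Pi$, $R=QFQ$ and $\gamma=\|QF\Pi\|=\|\Pi FQ\|\le1$. Since $\|QF\|^2=\|R\|^2+\gamma^2$, it suffices to bound $\|R\|^2=\langle R,F\rangle$.

\emph{Step 1: $R$ is nearly a function of the true positions.}
Group the entities by the cube of side $1/J$ that contains $z_j$. There are at most $J^d$ groups, and they are deterministic. Let $S$ average within groups. Then $\|F-FS\|+\|F-SF\|\lesssim1/J$. The identity $R=QF-QF\Pi$ gives $\|R-RS\|\lesssim\gamma+1/J$, and $R=FQ-\Pi FQ$ gives the same bound for $\|R-SR\|$. Consequently, for every array $H$ with entries $O(1)$,
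\begin{equation}\label{eq:smooth}
\langle R,H\rangle=\langle R,SHS\rangle+O(\gamma+1/J).
\end{equation}

\emph{Step 2: correcting for the i.i.d.\ error.}
For a function on $\R^{2d}$, let $Tg(x,x')=\E g(x+\xi,x'+\xi')$, where $\xi,\xi'$ are independent copies of $\xi_1$. Define
\[
G_r=\sum_{i=0}^{\beta-1}(I-T)^ig_r,\qquad\text{so that}\qquad TG_r=g_r-(I-T)^\beta g_r .
\]
The operator $T$ contracts $W^{\beta,\infty}$, so $\|G_r\|_{W^{\beta,\infty}}\lesssim1$. Moreover, $(I-T)^\beta g_r$ is the expectation of a $\beta$-fold finite difference with independent increments. Hence $|TG_r-g_r|\lesssim\eps^\beta$.

\emph{Step 3: removing what is visible from either side.}
Let $\lambda_j$ be the law of $z_j+\xi_j$, and let $m_j=\delta_{\hz_j}-\lambda_j$. Define
\begin{align*}
H_r(h,t)&=(m_h\otimes m_t)(G_r)\\
&=TG_r(z_h,z_t)+(\delta_{\hz_h}\otimes m_t)(G_r)-(\lambda_h\otimes\delta_{\hz_t})(G_r).
\end{align*}
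Let $o$ be the fraction of the $\hz_j$ in the outer cell. Markov's inequality gives $\E o\lesssim J^{-2}$. For fixed $(r,t)$, the second term above is a bounded Lipschitz function of $\hz_h$. Multiplying it on the left by $I-\Pi_0$, and hence by $Q$, leaves norm $O(1/J+\sqrt o)$. The same holds for the third term on the right. Since $R=QRQ$ and $\|R\|\le1$, Step 2 and \eqref{eq:smooth} give
\[
\|R\|^2\le\|R\|\big(\|SHS\|+C\eps^\beta\big)+C\big(\gamma+1/J+\sqrt o\big).
\]
It follows that
\begin{equation}\label{eq:R}
\|R\|^2\lesssim\|SHS\|^2+\eps^{2\beta}+\gamma+1/J+\sqrt o .
\end{equation}

\emph{Step 4: the part hidden on both sides.}
On groups $a\times a'$, the array $SHS$ equals $(m_a\otimes m_{a'})(G_r)$, where $m_a$ is the average of $m_j$ over $j\in a$. Let $y_j=z_j+\xi_j+\zeta_j$, with law $\nu_j$. Split $m_a=m_a^\eta+m_a^0+m_a^\zeta$ into the averages of $\delta_{\hz_j}-\delta_{y_j}$, of $\delta_{y_j}-\nu_j$, and of $\nu_j-\lambda_j$. Each of these has total mass at most $2$ in absolute value.

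Let $b_a$ be the average of $\|\eta_j\|_2$ over $a$. Let $W_a\le2$ be the supremum of $|m_a^0(\varphi)|$ over $1$-Lipschitz $\varphi$ with $|\varphi|\le1$. Since $\zeta_j$ is centered and independent of $\xi_j$, Taylor's theorem gives
\[
|m_a^\eta(\varphi)|\lesssim b_a\|\nabla\varphi\|_\infty,\qquad
|m_a^\zeta(\varphi)|\lesssim v^i\|\nabla^i\varphi\|_\infty\quad(i=1,2).
\]
Apply these bounds in each argument of $G_r$, using at most $\beta$ derivatives in total. For $\beta\ge2$ we obtain
\[
|(m_a\otimes m_{a'})(G_r)|\lesssim W_a+W_{a'}+b_ab_{a'}+(b_a+b_{a'})v^{(\beta-1)\wedge2}+v^{\beta\wedge4}.
\]
For $\beta=1$ we obtain the bound $W_a+b_a+v$. Now $\sum_a\frac{|a|}Nb_a^2\le\widehat b^{\,2}$, and $2((\beta-1)\wedge2)\ge\beta\wedge4$ when $\beta\ge2$. In both cases, therefore,
\[
\|SHS\|^2\lesssim\widehat b^{\,2(\beta\wedge2)}+v^{2(\beta\wedge4)}+\overline W,\qquad \overline W=\sum_a\frac{|a|}NW_a .
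\]

\emph{Step 5: fluctuations.}
The grid of Algorithm~\ref{alg} has $q\lesssim J^{2d}$ cells $c$. Let $\nu_a$ be the average of the $\nu_j$ over $a$. Replacing $\varphi$ by a constant on each inner cell shows that
\[
W_a\lesssim1/J+\nu_a(\text{outer cell})+\sum_c|m_a^0(c)|.
\]
The $y_j$ are independent, so $\E\sum_c|m_a^0(c)|\le\sum_c(\nu_a(c)/|a|)^{1/2}\le(q/|a|)^{1/2}$. The outer cell has $\nu_a$-mass $O(J^{-2})$. Cauchy--Schwarz over the groups now gives $\E\overline W\lesssim1/J+(qJ^d/N)^{1/2}$. By \eqref{eq:R}, the lemma holds with $Z=1/J+\sqrt o+\overline W$.
\end{proof}

\paragraph{Completion of the proof.}
The case $\chi>1$ is trivial. Otherwise $J^{4d+2}\chi\le1$, so $J\le N$ and the running time is polynomial. Each $\Pi_i$ has rank $O(J^{2d})$. The matrix $F_{[[N]]}$ is entrywise within $O(1/J)$ of $(SF)_{[[N]]}$, whose rank is at most $J^d$. Applying Lemma~\ref{lem:update} conditionally on the past gives
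\[
\E\|(I-\Pi_{i+1})F\Pi_i\|^2\lesssim J^{-2}+J^{3d+1}\chi\lesssim J^{-2}.
\]
Let $\gamma_i=\|(I-\Pi_i)F\Pi_i\|$. The projections are nested, so
\[
\gamma_i^2\le\|(I-\Pi_{i+1})F\Pi_i\|^2+\|(\Pi_{i+1}-\Pi_i)F\|^2,\qquad\sum_{i<J}\|(\Pi_{i+1}-\Pi_i)F\|^2\le1 .
\]
Hence $\E\min_i\gamma_i\lesssim J^{-1/2}$. Lemma~\ref{lem:stall} holds for all projections simultaneously, so we may apply it at the minimizing index. Since $\|(I-\Pi_i)F\|$ is nonincreasing in $i$ and $J^{3d}/N\le J^{-2}$,
\[
\E\|(I-\Pi_J)F\|^2\lesssim b^{2(\beta\wedge2)}+v^{2(\beta\wedge4)}+\eps^{2\beta}+J^{-1/2}.
\]
The variance term in \eqref{eq:final} is $O(J^{4d+1}\chi)=O(1/J)$. Clipping cannot increase the error, and $J^{-1/2}\lesssim\chi^{1/(8d+4)}$. \qed

\subsection{Proof of Theorem~\ref{thm:xor} (optimality of the exponents)}
It suffices to prove the largest of the three terms, with the other two errors set to zero.

\emph{Step 1: hiding one sign.}
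In each case we construct a fair sign $s$, an offset $p\in[-\frac1{12},\frac1{12}]$, a scalar error $e$, and a function $\varphi$ with $\varphi(p)=\theta s$. The observation $p+e$ will be independent of $s$, or nearly so.

\emph{Arbitrary error.} Take $p=sb/12$ and $e=-p$. Use $\varphi(x)=12x$ if $\beta\ge2$, and $\varphi(x)=b^{1/2}\sin(6\pi x/b)$ if $\beta=1$. Then $p+e=0$ and $\theta^2=b^{\beta\wedge2}$.

\emph{Centered error.} Let $s'$ be another fair sign. Take $(p,e)=(s'v/12,0)$ if $s=1$, and $(p,e)=(0,s'v/12)$ if $s=-1$. Then $e$ is centered given $p$, and $p+e$ is independent of $s$. Use $\varphi(x)=288x^2-v^2$ if $\beta\ge4$, and $\varphi(x)=-v^{\beta/2}\cos(12\pi x/v)$ otherwise. Then $\theta^2=v^{\beta\wedge4}$.

\emph{I.i.d.\ error.} Put $m=\lceil2\log_2N\rceil$, $\varsigma=\eps/\sqrt d$ and $\Delta=\varsigma/(12m)$. Draw $B\sim\mathrm{Bin}(m,\frac12)$ and $e\sim N(0,\varsigma^2)$ independently. Take $p=\Delta B$, $s=(-1)^B$ and $\varphi(x)=\Delta^{\beta/2}\cos(\pi x/\Delta)$. Then $\theta^2=\Delta^\beta$. Let $\phi$ be the density of $e$. The signed measure $\E[s\,\mathbf 1\{p+e\in\cdot\}]$ has density $2^{-m}\sum_i\binom mi(-1)^i\phi(\cdot-i\Delta)$. This is an $m$th finite difference, so its $L^1$ norm is at most
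\[
2^{-m}\Delta^m\|\phi^{(m)}\|_{L^1}\le2^{-m}(\Delta/\varsigma)^m\sqrt{m!}\le N^{-2}.
\]
The first inequality uses the second moment $m!$ of the $m$th Hermite polynomial. Thus $(s,p+e)$ is within total variation $N^{-2}$ of the product of its marginals.

\emph{Step 2: a prior on instances.}
Draw $(s_j,p_j,e_j)$ independently for each entity. The first coordinate of $z_j$ is $\frac13+p_j$ in the first half of $[N]$ and $\frac23+p_j$ in the second half. Its error is $e_j$. The other coordinates are independent fair bits. In the third case they receive independent $N(0,\varsigma^2)$ errors, and otherwise none.

Fix a smooth $\psi$ that equals $1$ on $[-\frac1{12},\frac1{12}]$ and vanishes outside $(-\frac16,\frac16)$. For signs $\vartheta_r$, put
\[
g_r(z,z')=c_0\,\vartheta_r\,(\psi\varphi)(z_1-\tfrac13)\,(\psi\varphi)(z_1'-\tfrac23).
\]
In each case, either $\varphi$ is a polynomial with bounded coefficients, or it has amplitude $u^{\beta/2}$ and frequency $O(1/u)$ for some $u\le1$. Hence $\|g_r\|_{W^{\beta,\infty}}\le1$ for a small constant $c_0\le\frac12$. Given the positions and the signs $\vartheta_r$, both assumptions hold. With $\mu=c_0\theta^2$, the score is $\mu s_h\vartheta_rs_t$ when $h$ is in the first half and $t$ is in the second. We call these triples active. On all others the score is zero.

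\emph{Step 3: the reduction.}
Take a noisy XOR instance of order $k=2k_1+k_2$. Identify each half of the entities with $[L]^{k_1}$, and the relations with $[L]^{k_2}$. An equation is then a uniform active triple. In the planted case its label has mean $\frac12s_h^0\vartheta_rs_t^0$, where each factor is a product of secret bits. Draw fair signs $o_j$ and multiply each label by $o_ho_t$. The signs $s_j=o_js_j^0$ are i.i.d.\ and independent of $(\vartheta_r)$.

Generate each of $n$ training samples as follows. With probability $\frac34$, output a uniform inactive triple with a fair label. Otherwise use a fresh equation, keep its label with probability $2\mu$, and replace it by a fair sign if not. Draw the $\hz_j$ from their marginal laws, independently of everything else. In the planted case, the joint law of the score and these data is within total variation $1/N$ of the law in Step 2.

Run the estimator and clip its output to $[-\mu,\mu]$. Accept if the average of $\widehat f(X)Y/\mu$ over $\lceil\log N\rceil$ further equations exceeds $\frac18$. This uses at most $L^{k/2-c'}$ equations, for some $c'>0$ and large $L$. With fair labels, the test accepts with probability $o(1)$.

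Suppose the worst-case risk is at most $\mu^2/32$. In the planted case, Markov's inequality gives $\|\widehat f-f^\star\|^2\le\mu^2/16$ with probability at least $\frac12-\frac1N$. On this event the mean squared error over active triples is at most $\mu^2/4$. The mean of $\widehat ff^\star$ over them is then at least $\mu^2/2$, so the test statistic has mean at least $\frac14$. The test therefore has advantage at least $\frac12-o(1)$. By Conjecture~\ref{conj}, the worst-case risk exceeds $\mu^2/32$ for all large $L$. \qed

\subsection{Proof of Corollary~\ref{cor} (end-to-end bound)}
The proof of Theorem~\ref{thm:upper} uses three facts about $\Pi_0$. Its rank is $O(J^{2d})$, the $\hz_j$ vary by $O(1/J)$ on each inner cell, and $\E o\lesssim J^{-2}$. All three persist if the algorithm is given $A\hz_j$ for a possibly random matrix $A$ with $\|A\|_\op,\|A^{-1}\|_\op=O(1)$. Part (i) follows by conditioning on the pretraining data and taking $v=\eps=0$. If the resulting $b$ exceeds $1$, the claim is trivial by clipping.

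For (ii), we may likewise assume that $M$ is large. Stack the vectors $\sqrt{w_s}\,u_{s,j}$ into $x_j=Tz_j+e_j\in\R^M$. The $e_j$ are independent centered Gaussians with covariance $\preceq CI/M$. The weighted linear kernel is proportional to the Gram matrix of the $x_j$. The scores are therefore $\widehat W^\top x_j$, where $\widehat W$ holds the top $d$ eigenvectors of $\widehat\Sigma=N^{-1}\sum_jx_jx_j^\top$.

The matrix $\E\widehat\Sigma$ is within $O(1/M)$ in operator norm of a well-conditioned rank-$d$ matrix with the same range as $T$. It thus has a constant eigengap, and its top eigenvectors $W$ make $A=W^\top T$ well conditioned. Independence gives $\E\|\widehat\Sigma-\E\widehat\Sigma\|_F^2=O(1/N)$. By the Davis--Kahan theorem \citep{yws}, $\E\|\widehat WO-W\|_F^2=O(1/N)$ for some random orthogonal $O$. Now
\[
A^{-1}O^\top\widehat W^\top x_j=z_j+A^{-1}W^\top e_j+A^{-1}(\widehat WO-W)^\top x_j .
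\]
The middle terms are independent and centered, with second moment $O(1/M)$. They are i.i.d.\ if $\sigma_{s,j}$ does not depend on $j$. Take the last term as $\eta_j$. Since $\|\widehat WO-W\|_\op\le2$ and $\E\|x_j\|_2^8=O(1)$, Cauchy--Schwarz gives $\E\widehat b^{\,4}=O(N^{-1/2})$. Its contribution is absorbed by $\chi^{1/(8d+4)}$, which proves (ii).

For optimality, use the third construction above with $\eps^2=d/M$, and append $M-d$ independent $N(0,1/M)$ coordinates to each $\hz_j$. This produces one linear Gaussian view. With probability $1-o(1)$, the matrix $N^{-1}\sum_jz_jz_j^\top$ is well conditioned, because the first coordinate is at least $\frac14$ and the others are independent fair bits. The reduction therefore still applies. \qed

\subsection{Proof of Theorem~\ref{thm:rate}(i) (finite-sample upper bound)}
We need a second spectral step, which learns components hidden on both sides.

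\begin{lemma}[Two-sided update]\label{lem:two}
Let $Q$ be an orthogonal projection that is block diagonal for a partition $\cA$ with at most $m$ groups. From two independent batches of size $n'\asymp n$, form $A_i=(Q\widetilde F^{(i)}Q)_{[a]}$. Let $U$ project, in each group $a$, onto the top $2k$ eigenvectors of $H=\frac12(A_1A_2^\top+A_2A_1^\top)$. Then
\[
\E\|(I-U)QFQ\|^2\lesssim\frac1{N^2K}\sum_a\tail_k\big((QFQ)_{[a]}\big)+k\ell^2\big(\tau\sqrt m+\tau^2m\big).
\]
\end{lemma}
\begin{proof}
Write $A_i=M+E_i$ with $M=(QFQ)_{[a]}$. Let $V_0$ be an orthonormal basis of the row space of $M$. For a unit vector $x$,
\[
\big|x^\top Hx-\|M^\top x\|_2^2\big|\le\tfrac12\|M^\top x\|_2^2+t,\qquad
t=\|E_1V_0\|_\op^2+\|E_2V_0\|_\op^2+\|E_1E_2^\top\|_\op .
\]
By \eqref{eq:bern}, $\E\|E_iV_0\|_\op^2\lesssim\ell^2(\omega|a|+\omega^2)$.

Next, $\|E_1E_2^\top\|_\op\le\|E_1^\circ V\|_\op$ with $V=(I_K\otimes Q)E_2^{\circ\top}$, and $V$ is independent of $E_1^\circ$. Note that $\omega\lesssim NK$. A direct variance calculation, \eqref{eq:bern}, and its maximal form give, respectively,
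\[
\E\|V\|_F^2\le\omega|a|NK,\qquad\E\|V\|_\op^2\lesssim\ell^2\omega NK,\qquad\E\|V\|_{2,\infty}^2\lesssim\ell^2(\omega|a|+\omega^2).
\]
Applying \eqref{eq:bern} conditionally on $V$ yields $\E\|E_1E_2^\top\|_\op^2\lesssim\ell^4(\omega^2|a|NK+\omega^4)$. Hence $\E t\lesssim\ell^2(\omega\sqrt{|a|NK}+\omega^2)$. Now apply Lemma~\ref{lem:eig}, use $\sum_a\sqrt{|a|}\le\sqrt{mN}$, and divide by $N^2K$.
\end{proof}

Clip the $\hz_j$ to $[0,1]^d$. Round $b$ and $\delta=(K/n)^{1/(2\beta+2d)}$ up to powers of two, which changes $\mathcal R$ by a constant factor. Put $\sigma=b\vee\delta$. Let $\cA_\rho$ group the entities by the dyadic cube of side $\rho$ that contains $\hz_j$. Let $P$ project onto the vectors that are polynomials of degree less than $\beta$ in $\hz_j$ on each group of $\cA_\sigma$. Put $Q=I-P$.

\begin{lemma}[Approximation]\label{lem:approx}
There is a constant $C_0$ such that, for dyadic $\rho\le1$:
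\begin{enumerate}
\item[(a)] If $\rho\le\sigma$ and $a\in\cA_\sigma$, then $F_{[a]}$ is entrywise within $O(\rho^\beta)$ of a matrix of rank at most $C_0(\sigma/\rho)^d$.
\item[(b)] If $\rho\ge\sigma$ and $\beta\ge2$, then $(N^2K)^{-1}\sum_{a\in\cA_\rho}\tail_{C_0}((QFQ)_{[a]})\lesssim b^4\rho^{2\beta-4}+\sigma^{2\beta}$.
\item[(c)] $\|QF\|\lesssim b+\delta^\beta$ and $\|QFQ\|\lesssim b^{\beta\wedge2}+\delta^\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The true positions in $a$ lie in a cube of side $3\sigma$. Cut it into cubes of side $\rho$, and on each one expand $g_r$ to degree $\beta-1$ in its first argument.

(b) For each pair of $\rho$-cubes, subtract from $g_r$ its Taylor polynomial of degree $\beta-1$ at the center of their product. On the rows in $a$, the polynomial part has rank $O(1)$, because its columns are polynomials in $z_h$. This remains true after multiplying by $Q$ on both sides. On the tripled cubes, the remainder $u$ has derivatives of order $i\le\beta$ bounded by $C\rho^{\beta-i}$. Bounding a mixed second difference gives
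\[
u(z_h,z_t)=u(\hz_h,z_t)+\big[u(z_h,\hz_t)-u(\hz_h,\hz_t)\big]+O(b^2\rho^{\beta-2}).
\]
On each group of $\cA_\sigma$, the first term is within $O(\sigma^\beta)$ of a polynomial in $\hz_h$ of degree less than $\beta$. Left multiplication by $Q$ therefore reduces its norm to $O(\sigma^\beta)$. Right multiplication does the same to the bracket.

(c) The first bound follows in the same way from $g_r(z_h,z_t)=g_r(\hz_h,z_t)+O(b)$, and it implies the second when $\beta=1$. For $\beta\ge2$, use the last display with $u=g_r$ and $\rho=1$.
\end{proof}

\paragraph{Completion of the proof.}
Note that $K\delta^{-2d}/n\lesssim\delta^{2\beta}\lesssim\mathcal R$. If $b^2\le N/n$, return $P\widetilde FP$. By \eqref{eq:final} and Lemma~\ref{lem:approx}(c), its risk is $O(b^2+\delta^{2\beta})$.

Otherwise form four batches. For a dyadic $\rho\in[\delta,1]$ chosen below, put $k=C_0(\sigma/(\sigma\wedge\rho))^d$. Let $U=\mathrm{Update}(P,\cA_\sigma,k)$, and let $U'$ be given by Lemma~\ref{lem:two} with the partition $\cA_{\sigma\vee\rho}$. Let $\Pi$ project onto the sum of the ranges of $P$, $U$ and $U'$. Return $\Pi\widetilde F\Pi$ from the last batch.

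Since $\rk(\Pi)\lesssim k\sigma^{-d}\lesssim\delta^{-d}$, the variance term in \eqref{eq:final} is $O(\delta^{2\beta})$. For the bias, $I-\Pi=(I-\Pi)Q$ gives
\[
\|(I-\Pi)F\|\le\|(I-U)FP\|+\|(I-U')QFQ\|.
\]
Lemmas~\ref{lem:update} and~\ref{lem:approx}(a) give
\begin{equation}\label{eq:one}
\E\|(I-U)FP\|^2\lesssim(\sigma\wedge\rho)^{2\beta}+\ell^2\big(kN/n+\delta^{2\beta}\big).
\end{equation}

\emph{Case 1: $\Gamma=b^{2(\beta\wedge2)}$.} Take $\rho=\sigma$, so that $k=C_0$. Then \eqref{eq:one} is $O(\ell^2\mathcal R)$, and $\|QFQ\|^2\lesssim\mathcal R$ by Lemma~\ref{lem:approx}(c).

\emph{Case 2: $\Gamma<b^{2(\beta\wedge2)}$.} Then $\mathsf A(\rho_*)=\mathsf T(\rho_*)=\Gamma$ for some $\rho_*\le1$, with $\rho_*\le b$ if $\beta=1$. Round $\delta\vee\rho_*$ up to a dyadic $\rho$. Then $\mathsf T(\rho)\le\Gamma\le1$ and $\mathsf A(\rho)\lesssim\Gamma+\delta^{2\beta}$.

If $\rho<\sigma$ then $\sigma=b$. If $\rho>\sigma$ then $\beta\ge2$ and $\mathsf A(\rho)\ge b^{2\beta}$. With $m=(\sigma\vee\rho)^{-d}$, we have in all cases
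\[
(\sigma\wedge\rho)^{2\beta}\le\mathsf A(\rho)+\delta^{2\beta},\qquad kN/n\le k\tau\sqrt m=C_0\mathsf T(\rho).
\]
Thus \eqref{eq:one} is $O(\ell^2\mathcal R)$. Also $\tau\sqrt m\le1$, so the noise term in Lemma~\ref{lem:two} is $O(\ell^2\Gamma)$. Its approximation term is $O(\mathsf A(\rho)+\delta^{2\beta})$, by Lemma~\ref{lem:approx}(a) if $\rho\le\sigma$ and by Lemma~\ref{lem:approx}(b) otherwise. \qed

\subsection{Proof of Theorem~\ref{thm:rate}(ii) (finite-sample lower bound)}
We use the bound of \citet[Section~2.3 and Claim~2.14]{sw} for binary observations, restated in \citet[Proposition~1]{lg}. In terms of signs it reads as follows. Let $\theta_0,\dots,\theta_n$ be random variables in $[-\frac12,\frac12]$. Given these, let $Y_1,\dots,Y_n$ be independent signs with means $\theta_1,\dots,\theta_n$. Then every polynomial $p$ of degree at most $D$ satisfies
\begin{equation}\label{eq:sw}
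\E(p(Y)-\theta_0)^2\ge\E\theta_0^2-\sum_{\alpha\subset[n],\,|\alpha|\le D}4^{|\alpha|}\kappa\big(\theta_0,(\theta_i)_{i\in\alpha}\big)^2,
\end{equation}
where $\kappa$ denotes the joint cumulant.

\begin{lemma}[Hidden types within known groups]\label{lem:ld}
Split $[N]$ into known groups of size at most $N_0\le N$, each with its own set of $k$ types. Independently give each entity a fair sign $s_j$ and a uniform type $c_j$ from its group's set. Let $f^\star(h,r,t)=\mu s_hs_tB_r(c_h,c_t)$, where the $B_r(c,c')$ are independent fair signs, and let the labels be signs. Put $x=1\vee(N_0/k^2)$. If $\mu\le\frac12$ and
\[
\lambda:=\mu^2\sqrt{x/N}\big/\tau\le2^{-10}(D+1)^{-16},
\]
then every degree-$D$ estimator has Bayes risk at least $\mu^2/2$.
\end{lemma}
\begin{proof}
Let $X_0$ be a test triple and $\theta_i=f^\star(X_i)$. We apply \eqref{eq:sw} conditionally on all triples and then average. This requires a bound on the sum of $\kappa(\theta_0,\dots,\theta_{e-1})^2$ over all $e$-tuples of triples. View the triples as directed edges. Fix which of their endpoints coincide; there are at most $(2e)^{2e}$ such patterns.

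\emph{Step 1: expansion.}
For a set $I$ of edges, put
\[
W_I=\mathbf 1\{(c_{h_i},r_i,c_{t_i})\text{ is the same for all }i\in I\}\prod_{i\in I}s_{h_i}s_{t_i}.
\]
Given the signs and types of the entities, the cumulant of $(\theta_i)_{i\in I}$ is $\mu^{|I|}\kappa_{|I|}W_I$. Here $\kappa_j$ is the $j$th cumulant of a fair sign, which vanishes for odd $j$. The law of total cumulance \citep{bril} gives
\[
\kappa(\theta_0,\dots,\theta_{e-1})=\mu^e\sum_\pi\kappa(W_I:I\in\pi)\prod_{I\in\pi}\kappa_{|I|},
\]
where $\pi$ ranges over partitions of the edges into blocks of even size. In particular, only even $e$ contribute.

Call two blocks adjacent if they share a vertex. By independence across entities, only connected $\pi$ contribute. Expand each remaining cumulant into products of moments, and factor each moment over its connected sets of blocks, which we call clusters. The moment expansion of a cumulant of order $j$ has absolute coefficients summing to at most $j^j$, and there are at most $e^e$ partitions $\pi$. So $\kappa/\mu^e$ is a linear combination, with absolute coefficients summing to at most $e^{3e}$, of terms
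\begin{equation}\label{eq:term}
\prod_{\text{clusters }G}\E\prod_{I\in G}W_I .
\end{equation}
The list of terms and their coefficients depend only on the pattern.

\emph{Step 2: one term.}
Consider a cluster with $e_G$ edges. Its moment vanishes unless all its degrees are even, in which case it has at most $e_G$ vertices. Within the cluster, merge the heads of each block, and likewise the tails. The resulting classes of vertices form a connected graph with one edge per block. There are thus at most $e_G/2+1$ classes. The moment vanishes unless each class lies in one group. Its absolute value is then at most the product of $k^{-(u-1)}$ over the class sizes $u$.

Order the clusters so that each one after the first meets an earlier one. Sum the square of \eqref{eq:term} over the entities assigned to the vertices, starting with the vertices that are new in the last cluster. A class of $u$ new vertices contributes at most $N(N_0/k^2)^{u-1}\le(N/x)x^u$. A class with an old vertex and $u$ new ones contributes at most $x^u$. Since $1\le x\le N$, each cluster after the first contributes at most $(N/x)^{e_G/2}x^{e_G}=(Nx)^{e_G/2}$. The first has one more factor $N/x$. Relations must agree within blocks, which leaves at most $K^{e/2}$ choices. The sum is therefore at most $(N/x)(NKx)^{e/2}$.

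\emph{Step 3: summation.}
By Minkowski's inequality within each pattern, the sum of $\kappa^2$ over all $e$-tuples is at most $(2e)^{2e}e^{6e}\mu^{2e}(N/x)(NKx)^{e/2}$. Each tuple has probability $(N^2K)^{-e}$, and there are at most $n^{e-1}$ sets $\alpha$ of size $e-1$. The expectation of the sum in \eqref{eq:sw} is thus at most
\[
\frac N{xn}\sum_{\substack{2\le e\le D+1\\ e\text{ even}}}(16e^8\lambda)^e
\le\frac N{xn}\cdot512(D+1)^{16}\lambda^2
\le\frac{N\lambda}{2xn}=\frac{\mu^2}{2\sqrt{xNK}}\le\frac{\mu^2}2 .
\]
Since $\E\theta_0^2=\mu^2$, the lemma follows.
\end{proof}

\paragraph{Completion of the proof.}
\emph{The computational term.}
Round $b$ down to a power of two, and choose a dyadic $\rho$ that attains \eqref{eq:gamma} up to a constant. Spread the entities evenly over the $m=(\rho\vee b)^{-d}$ cubes of side $\rho\vee b$, and let $\hz_j$ be the center of the cube of $j$. Thus $N_0=\lceil N/m\rceil$. The types of a group are the centers of its $k=((\rho\vee b)/\rho)^d$ subcubes of side $\rho$. Put $z_j=c_j+s_j(\rho\wedge b)e_1/4$, so that $\|\hz_j-z_j\|_\infty\le b$.

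Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^d$ with $\psi(ye_1)=y$ for $|y|\le\frac14$. Define
\begin{equation}\label{eq:bumps}
g_r(z,z')=a_0\rho^\beta\sum_{c,c'}B_r(c,c')\,\psi\Big(\frac{z-c}\rho\Big)\psi\Big(\frac{z'-c'}\rho\Big).
\end{equation}
These functions satisfy Assumption~\ref{as:kg} for all $a_0$ below a constant. They realize the prior of Lemma~\ref{lem:ld} with $\mu^2=a_0^2\mathsf A(\rho)/256$.

If $x\le2$, then $\tau\sqrt{N/x}\ge2^{-1/2}$ because $n\le N^{3/2}\sqrt K$. If $x>2$, then $x\le2N/(mk^2)$, so $\tau\sqrt{N/x}\ge\tau k\sqrt{m/2}=\mathsf T(\rho)/\sqrt2$. Since $\mathsf A(\rho)\le1$, in both cases Lemma~\ref{lem:ld} applies with $\mu^2=c\,(\mathsf A(\rho)\wedge\mathsf T(\rho))/(D+1)^{16}$ for a small constant $c$. This gives the lower bound $\Gamma/(D+1)^{16}$, up to a constant.

\emph{The statistical terms.}
Both follow from Assouad's lemma \citep[Theorem~2.12]{tsy}. For the first, let $1/\rho=\lfloor(n/K)^{1/(2\beta+2d)}\rfloor$, so that $\rho^{-d}\le N$. Spread the entities evenly over the points $c+\rho e_1/4$, set $\hz_j=z_j$, and use \eqref{eq:bumps} with a small constant $a_0$. Flipping one sign $B_r(c,c')$ changes the data law by Kullback--Leibler divergence $O(a_0^2n\rho^{2\beta+2d}/K)=O(a_0^2)$. The risk is therefore $\gtrsim\rho^{2\beta}\asymp(K/n)^{\beta/(\beta+d)}$.

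For the second, let every $\hz_j$ be the center of $[0,1]^d$. Put $z_j=\hz_j+s_j\mu e_1$ with $\mu=a_0(b\wedge\sqrt{N/n})$, and $g_r(z,z')=z_1-\frac12$. Flipping one $s_j$ gives divergence $O(\mu^2n/N)=O(a_0^2)$. The risk is therefore $\gtrsim b^2\wedge(N/n)$. Taking the largest of the three bounds completes the proof. \qed

\end{document}
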